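# On the Price of Bias for Attribute-Efficient Learning of Halfspaces with Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study attribute-efficient learning of $s$-sparse halfspaces in $\mathbb R^d$ under isotropic log-concave marginals, when an adversary corrupts a $\nu$ fraction of the labels. For homogeneous halfspaces, Shen's localized Perceptron reaches error $\epsilon$ from $\tilde O(\frac s\epsilon\,\mathrm{polylog}\,d)$ samples and tolerates $\nu=\Omega(\epsilon)$. For arbitrary thresholds, the same tolerance was recently obtained from $\mathrm{poly}(d,1/\epsilon)$ samples. We show that statistical query learners cannot combine the two guarantees: with a sample size nearly linear in $s$, their optimal tolerance is $\Theta(\epsilon/\log\frac1\epsilon)$.

If the smaller class has mass $p$, there is a threshold at $\nu=\Theta(p/\log\frac1p)$. Below it, a centered localized Perceptron reaches error $O(\nu)$ in polynomial time from $s\cdot\mathrm{poly}(1/\nu,\log d)$ samples. Above it, beating a constant classifier takes $\tilde\Omega(s^2)$ samples, and the exponent 2 is tight. Under the $k$-partite bipartite planted clique conjecture, the same threshold holds for all polynomial-time learners when the covariance may have condition number $\mathrm{poly}(1/\nu)$.

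## 1 Introduction

In many classification problems, few attributes are relevant, some labels are wrong, and one class is much rarer than the other. The first two difficulties can be handled together. Building on localization [ABL17] and its sparse versions [ABHZ16, Zha18], Shen [She21] gave an online algorithm for isotropic log-concave marginals whose sample complexity is nearly linear in the sparsity and whose noise tolerance is optimal up to a constant. Its target must pass through the mean of the data, which forces both classes to have mass at least $1/e$.

The last two difficulties can also be handled together. Halfspaces with arbitrary thresholds can be learned with tolerance $\Omega(\epsilon)$ under Gaussian marginals [DKS18, DKTZ22], and Zheng [Zhe26] recently extended this to all log-concave marginals. These guarantees use a number of samples polynomial in $d$. Exhaustive search over supports handles all three difficulties with $\tilde O(\frac s\epsilon\log d)$ samples. We therefore ask: *can an efficient learner drop homogeneity and keep both the attribute efficiency and the noise tolerance of [She21]?*

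We show that it cannot, and we determine the loss up to a constant factor.

**Table 1.** Comparison with earlier guarantees. Sample sizes omit factors polynomial in $1/\epsilon$ and $\log d$. Marginals are isotropic.

| Work | Threshold | Marginal | Samples | Noise tolerance |
|---|---|---|---|---|
| [Zha18, She21] | zero | log-concave | $s$ | $\Omega(\epsilon)$ |
| [DKS18, DKTZ22] | any | Gaussian | $\mathrm{poly}(d)$ | $\Omega(\epsilon)$ |
| [Zhe26] | any | log-concave | $\mathrm{poly}(d)$ | $\Omega(\epsilon)$ |
| **Theorem 1** (lower bound) | any | log-concave | $s^{2-\Omega(1)}$ | $O(\epsilon/\log\frac1\epsilon)$ |
| **Theorem 2** | any | log-concave | $s$ | $\Omega(\epsilon/\log\frac1\epsilon)$ |
| **Theorem 3** (fixed $\epsilon$) | any | log-concave | $s^2$ | $\Omega(\epsilon)$ |

### 1.1 Main results

Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $D_X$. Write $\mathrm{err}_D(h)=\Pr(h(x)\ne y)$ and $\mathrm{dist}(h,h')=\Pr(h(x)\neq h'(x))$.

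**Assumption 1.** $D_X$ is log-concave with mean zero and covariance $\kappa^{-2}I\preceq\Sigma\preceq I$. The isotropic case is $\kappa=1$.

**Assumption 2.** There is a halfspace $h^*(x)=\mathrm{sign}(u\cdot x-a)$ with $\|u\|=1$, $\|u\|_0\le s$ and $\mathrm{err}_D(h^*)\le\nu$.

The *bias* of $h^*$ is $p=\min_\pm\Pr(h^*(x)=\pm1)$.

**Theorem 1 (Informal).** *Let $\nu=3p/\ln\frac1p$. Even for $\kappa=1$, an efficient statistical query learner needs the precision of $\tilde\Omega(s^2)$ samples to find any classifier within distance $p/2$ of $h^*$. For $\kappa=4/\nu$, a planted clique conjecture implies that every polynomial-time learner needs $s^{2-o(1)}$ samples.*

Taking $p=3\epsilon$ gives the lower bound in Table 1. The next theorem matches it at every small bias.

**Theorem 2 (Informal).** *A polynomial-time statistical query learner uses $s\cdot\mathrm{poly}(\kappa/\nu,\log d)$ samples and returns a halfspace within distance $O(\nu\log\frac1\nu)$ of $h^*$. If $p\ge C\nu\log\frac1\nu$, the distance is $O(\nu)$.*

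Thus the attainable error jumps from $O(\nu)$ to $\Omega(\nu\log\frac1\nu)$ when the noise rate changes by a constant factor. With quadratically many samples the jump disappears.

**Theorem 3 (Informal).** *For fixed $\nu$ and $\kappa$, distance $O(\nu)$ is attainable at every bias in time $\mathrm{poly}(d)$ from $s^2\,\mathrm{polylog}\,d$ samples.*

### 1.2 Overview of our techniques

**1) A sharp edge facing a long tail.** An exponential distribution ends one standard deviation from its mean on one side. On the other side it has mass $p$ at distance about $\ln\frac1p$. We put the rare class at the edge. Flipping mass $p/\ln\frac1p$ in the far tail then cancels the correlation between the label and the instance. Once this picture is hidden along a sparse direction, the first informative moment is the second, whose entries scale as $1/s$.

**2) A centered localized Perceptron.** We cut space into thin bands orthogonal to the current vector and center the label within each band. The difficulty is that the spread of $u\cdot x$ can differ greatly between bands, so noise in one band could outweigh signal in another. A reflection argument bounds the tails in every band of a block in terms of the *smallest* spread in that block. This gives a criterion, computable from data, under which the update is correlated with $u$.

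**3) The overlap of the two classes.** For biased halfspaces, angles do not determine error rates up to constants. We instead track the overlap between the two classes after projection onto the current vector. The two projected densities, their sum and their minimum are all log-concave. This forces a usable block to exist until the overlap is $O(\nu)$. The logarithm is paid only while the overlap is comparable to $p$.

### 1.3 Related works

The closest results are [She21] and [Zhe26]. For arbitrary thresholds and log-concave marginals, [DKS18] obtained error about $\sqrt\nu$ and [DKM26] obtained $\tilde O(\nu)$, both with polynomial dependence on $d$.

Hiding a one-dimensional distribution along a sparse direction is the method of [DKS17]. A vanishing first moment is known to lead to an $s^2$ barrier in Gaussian single-index models [CWL+25]; see also [DPLB24]. What is new in our example is how little noise makes that moment vanish under a log-concave marginal. Our counting argument follows [FGR+17]. Our reduction uses the Gaussianization of [MW15] and a random-matrix version of the Bernoulli rotations of [BB20].

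On the algorithmic side, Perceptron updates within a band are used in [YZ17, She21], and low-degree moments within bands or cells are used in [DKK+21, DIKZ25].

**Roadmap.** Section 2 fixes notation. Section 3 presents the hard example and the algorithm, and Section 4 states the guarantees. Section 5 lists open questions. The remaining proofs are in the appendix.

## 2 Preliminaries

The letter $C$ denotes absolute constants that may change between appearances. The learner is given $s$, $\kappa$ and $\nu\le1/4$.

A *statistical query* (SQ) of tolerance $\tau$ is a function $\chi(x,y)\in[-1,1]$, answered by any number within $\tau$ of $\mathbb E_D\chi$ [Kea98]. Tolerance $\tau$ corresponds to about $\tau^{-2}$ samples. Our second lower bound uses the following conjecture.

**Conjecture 4 ($k$-BPC, [BB20]).** Let $n$ and $d$ be polynomially related, with $k=o(\sqrt n)$ and $s=o(\sqrt d)$. Split the rows of an $n\times d$ matrix into $k$ known groups of equal size. No polynomial-time test distinguishes the following cases with vanishing error.

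- All entries are independent uniform bits.
- In such a matrix, one random row per group and $s$ random columns are chosen, and the entries where they meet are set to 1.

Set $b=\nu/(2\kappa)$ and $N=\lceil1/(b\nu)\rceil\le b^{-2}$. Given a unit vector $w$, let $\Pi$ be the projection onto $w^\perp$ and define the bands
$$X_j=\{x: jb<w\cdot x\le(j+1)b\},\qquad |j|\le N.$$
Each band has mass at most $\kappa b=\nu/2$ by Lemma 17. Together they miss mass at most $\nu^2$ by Chebyshev's inequality. Define
$$m_j=D_X(X_j),\qquad \iota_j=\min_\pm\Pr(x\in X_j,\ y=\pm1),$$
$$\psi_j=\big(\mathbf 1_{\{y=1\}}-\Pr(y=1\mid X_j)\big)\mathbf 1_{X_j},\qquad g_j=\mathbb E[\psi_j\,\Pi x].$$

Let $f$ be the density of $w\cdot x$. Write $f=f_++f_-$, where $f_\pm$ is the contribution of $\{h^*=\pm1\}$. The *overlap* is
$$\omega(w)=\int\min(f_+,f_-).$$
It is the least distance from $h^*$ to a function of $w\cdot x$. In particular, $\omega(w)\le p$.

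## 3 Main Construction and Algorithm

Both lower bounds come from the following example.

**Lemma 5.** *Let $0<p\le10^{-3}$ and $\ell=\ln\frac1p$. There are a random pair $(\xi,y)\in\mathbb R\times\{-1,1\}$ and a number $a$ such that:*

1. *$\xi$ is log-concave with mean 0 and variance 1, and $|\xi|\le2\ell+2$;*
2. *$\Pr(\xi\ge a)=p$, and $y=1$ whenever $\xi\ge a$;*
3. *$\eta:=\Pr(y=1,\ \xi<a)\le p/(\ell-1)$;*
4. *$\mathbb E[\xi\mid y]=0$.*

*Proof.* Let $Z$ be a standard exponential variable conditioned on $[0,\ell+1]$. Its mean $\bar Z$ is at most 1 and its standard deviation $\varsigma$ is at least $1/2$. Let $t_1$ be its $p$-quantile. For $t\in[\ell,\ell+1]$ put
$$\Gamma(t)=\mathbb E\big[(Z-\bar Z)\mathbf 1_{\{Z\le t_1\}}\big]+\mathbb E\big[(Z-\bar Z)\mathbf 1_{\{Z\ge t\}}\big].$$
The first term lies in $[-p,0)$. Hence $\Gamma(\ell+1)<0$, while $\Gamma(\ell)\ge-p+(\ell-1)(1-1/e)p>0$. Let $t_2$ be a root of $\Gamma$.

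Set $y=1$ exactly when $Z\le t_1$ or $Z\ge t_2$. Set $\xi=(\bar Z-Z)/\varsigma$ and $a=(\bar Z-t_1)/\varsigma$. Items 1 and 2 are immediate. The equation $\Gamma(t_2)=0$ gives item 4 and also $(\ell-1)\eta\le p$. ∎

We now turn to the algorithm. A *block* $B$ is a nonempty set of consecutive band indices. Let $3B$ be $B$ extended by $|B|$ indices on each side; we require $3B\subseteq[-N,N]$. Put
$$m(B)=\sum_{j\in B}m_j,\qquad\iota(B)=\sum_{j\in B}\iota_j,\qquad\rho(B)=\frac{\max_{j\in3B}m_j}{\min_{j\in3B}m_j}.$$

**Definition 6.** A block $B$ is *$K$-admissible* if
$$\min_{j\in3B}m_j\ge K\nu b\qquad\text{and}\qquad\iota(B)\ge K\nu\ln\Big(e\,\rho(B)\big(1+m(B)/\nu\big)\Big).$$

Below, $K$ is the absolute constant of Proposition 15.

> **Algorithm 1 (Centered Localized Perceptron).** Let $\gamma=b^5/2$ and $T=\lceil5/\gamma^2\rceil$. Start from any unit vector $w_0$. For $t=1,\dots,T$, with $w=w_{t-1}$:
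>
> 1. Estimate all $m_j$ and $\iota_j$. Choose a block $B$ that is $2K$-admissible according to the estimates. If there is none, leave the loop.
> 2. Compute $\hat g$ within $\gamma/(2\sqrt s)$ of $g=\sum_{j\in B}g_j$ in $\ell_\infty$-norm.
> 3. Find $\tilde g\perp w$ with $\|\tilde g\|\le1$ and $\|\tilde g-\hat g\|_\infty\le\gamma/(2\sqrt s)$.
> 4. Set $w_t=(w+\gamma\tilde g)/\|w+\gamma\tilde g\|$.
>
> The candidates are the two constant classifiers and all $\pm\mathrm{sign}(w_t\cdot x-jb)$ with $t\ge0$ and $|j|\le N$. Estimate their error rates within $\nu$ and return the best.

Step 3 is a convex program. The vector $g$ is feasible for it, because $|\sum_{j\in B}\psi_j|\le1$ and $\Sigma\preceq I$ give $\|g\|\le1$.

## 4 Performance Guarantee

The first two theorems are the formal version of Theorem 1. Both allow arbitrary output classifiers.

**Theorem 7 (SQ lower bound).** *Let $0<p\le10^{-3}$, $\ell=\ln\frac1p$, $\nu=3p/\ell$ and $d\ge2s^2$. Let $J\ge8\ell^2$ be an integer, and suppose that $\tau:=50\ell^2J/s<p/2$. Consider any learner making at most $s^{J/4}$ queries of tolerance $\tau$. There are a distribution satisfying Assumptions 1 and 2 with $\kappa=1$ and bias $p$, and a valid oracle, for which the output $h$ satisfies*
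$$\mathrm{dist}(h,h^*)\ge p-\tau$$
*with probability at least $9/10$.*

With $J=\lceil8\ell^2+\ln^2d\rceil$, the query bound is superpolynomial in $d$ and $\tau^{-2}=s^2/\mathrm{polylog}(d/p)$. A constant classifier already has distance $p$.

**Theorem 8 (Lower bound for all efficient learners).** *Assume Conjecture 4. Fix $0<p\le10^{-3}$ and $\zeta\in(0,1)$. Let $\nu=3p/\ln\frac1p$, $\kappa=4/\nu$ and $d=s^3$, with $s\to\infty$. No polynomial-time learner using $s^{2-\zeta}$ samples achieves $\mathrm{dist}(h,h^*)\le p/2$ with probability $2/3$ on every distribution satisfying Assumptions 1 and 2 with bias $p$.*

**Theorem 9 (Matching algorithm).** *Under Assumptions 1 and 2, with probability $1-\delta$ the output of Algorithm 1 satisfies $\mathrm{dist}(h,h^*)\le p+4\nu$, and*
$$\mathrm{dist}(h,h^*)\le C\nu\qquad\text{if }p\ge C\nu\ln\tfrac1\nu .$$
*The algorithm runs in polynomial time. It can be implemented with queries of tolerance $b^{O(1)}/(\sqrt s\ln2s)$, or with $s\ln^2(2s)\ln(2d/\delta)\,b^{-O(1)}$ samples.*

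**Theorem 10 (The exponent 2 is tight).** *Under Assumptions 1 and 2, a halfspace with $\mathrm{dist}(h,h^*)\le C\nu$ can be found with probability $1-\delta$ in time $\mathrm{poly}(d,\ln\frac1\delta)\,2^{\mathrm{poly}(1/b)}$. The learner uses queries of tolerance $b^{O(1)}/(s\ln^22s)$, or $s^2\ln^4(2s)\ln(2d/\delta)\,b^{-O(1)}$ samples.*

**Remark 11 (Active learning).** Theorem 8 gives the learner the label of every instance it draws. It therefore also bounds the total sample complexity of active learners.

**Remark 12 (The role of the mean).** In the proof of Theorem 7, append an independent coordinate $x_0$, uniform on a very short interval near 1 with $\mathbb Ex_0^2=1$. The marginal is log-concave with $\mathbb E[xx^\top]=I$. The halfspace $\mathrm{sign}(u\cdot x-ax_0)$ is homogeneous and arbitrarily close to $h^*$. So the barrier also applies to homogeneous targets if isotropy is weakened to $\mathbb E[xx^\top]=I$.

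### 4.1 Implications to agnostic learning

Let $\mathrm{OPT}$ be the least error rate of an $s$-sparse halfspace with arbitrary threshold.

**Corollary 13.** *For isotropic log-concave marginals, error $O(\mathrm{OPT}\log\frac1{\mathrm{OPT}})+\epsilon$ is attainable in polynomial time from $s\cdot\mathrm{poly}(1/\epsilon,\log d)$ samples. For any $\zeta>0$, no SQ learner that, for each fixed $\epsilon$, makes $\mathrm{poly}(d)$ queries of tolerance $\Omega(s^{-1+\zeta})$ guarantees $o(\mathrm{OPT}\log\frac1{\mathrm{OPT}})+\epsilon$.*

*Proof.* For the first claim, run Algorithm 1 with $\nu=\frac14,\frac18,\dots$ down to $\epsilon^2/C$, and validate on fresh data. For the second, apply Theorem 7 with $p$ small and fixed, $\epsilon=\nu$ and $d=2s^2$. There $\mathrm{OPT}\le\nu$, while the output has error at least $p/2-\nu=\Omega(\nu\log\frac1\nu)$. ∎

### 4.2 Proof of Theorem 9

The proof rests on two propositions, proved in Appendix A.2.

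**Proposition 14.** *For each $K'\ge1$ there is $C'$ such that a $K'$-admissible block exists whenever $p\ge C'\nu\ln\frac1\nu$ and $\omega(w)\ge C'\nu$.*

**Proposition 15.** *There is an absolute constant $K\ge1$ such that if $\omega(w)>2\nu$ and $B$ is $K$-admissible, then $u\cdot\sum_{j\in B}g_j\ge b^5$.*

*Proof of Theorem 9.* Estimate $m_j$ and $\iota_j$ to a sufficiently large constant power of $b$. Then every $4K$-admissible block passes the test in Step 1, and every block that passes is $K$-admissible.

Let $C'\ge3$ be given by Proposition 14 for $K'=4K$, and suppose $p\ge C'\nu\ln\frac1\nu$. As long as $\omega(w)\ge C'\nu$, Step 1 finds a block. Since $\|u\|_1\le\sqrt s$, Proposition 15 gives
$$u\cdot\tilde g\ge2\gamma-\sqrt s\,\|\tilde g-g\|_\infty\ge\gamma.$$
By Lemma 19, the update raises $u\cdot w$ by at least $\gamma^2/2$. This cannot happen $T$ times in a row, so some iterate has overlap below $C'\nu$.

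By Lemma 16, a threshold on that iterate is within $600C'\nu$ of $h^*$. Rounding the threshold to the grid costs at most $\nu$. For any $p$, the final selection returns a classifier whose distance exceeds that of the best candidate by at most $4\nu$. One of the constant candidates has distance $p$. Both error bounds follow.

For the implementation, all probabilities that we divide by are at least $\nu b$. So it suffices to estimate $\mathbb E[\mathbf 1_{X_j}\mathbf 1_{\{y=\pm1\}}]$ and the coordinates of $\mathbb E[\mathbf 1_{X_j}\mathbf 1_{\{y=\pm1\}}\Pi x]$ within $b^{O(1)}/\sqrt s$. Each coordinate of $\Pi x$ is centered and log-concave with variance at most 1. Clipping it at $C\ln(s/b)$ therefore introduces negligible bias. This gives the stated tolerance. Hoeffding's inequality and a union bound, with a fresh batch for each iteration and for the final selection, give the sample size. ∎

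## 5 Conclusion and Future Works

We have shown that the optimal noise tolerance of attribute-efficient learners depends on the balance between the classes. It survives while the smaller class has mass at least $C\nu\log\frac1\nu$. At a constant fraction of that mass, nontrivial learning can already require quadratically many samples.

Several questions remain. We have not optimized the power of $1/\nu$ or the number of labels in Theorem 9, and its output need not be sparse. We do not know whether Theorem 10 holds with running time polynomial in $1/\nu$, or whether Theorem 8 holds with $\kappa=1$.

## A Proof Details

### A.1 Analysis of the hard example

Here $(\xi,y)$ is the pair from Lemma 5. Note that $\eta\le\nu/2$ and $\Pr(y=1)=p+\eta\le1/2$. Let $\varphi$ be the standard normal density.

**Proof of Theorem 7.** We use the polynomial design of [NW94]. Choose a prime $q\in[s,2s]$, and identify $sq$ of the coordinates with $[s]\times\mathbb F_q$. For each polynomial of degree at most $J<s$ over $\mathbb F_q$, take the indicator vector of its graph, divided by $\sqrt s$. This gives a family $\mathcal V$ of at least $s^{J+1}$ unit vectors. Each is $s$-sparse, and distinct ones have inner product in $[0,J/s]$.

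For $v\in\mathcal V$, let $D_v$ be the law of $(\xi v+G,\ y)$, where $G$ is an independent standard Gaussian on $v^\perp$. Its marginal is isotropic and log-concave. The halfspace $h^*=\mathrm{sign}(v\cdot x-a)$ has bias $p$ and error $\eta$. Under the reference law $D_0$, let $x\sim N(0,I)$ be independent of $y$, with $y$ distributed as before.

Let $r_y$ be the density of $\xi$ given $y$, divided by $\varphi$. Then $R_v:=dD_v/dD_0=r_y(v\cdot x)$. The density of $\xi$ is at most 1, so
$$\mathbb E_{D_0}R_v^2\le\sum_y\Pr(y)\sup r_y\le\frac2{\varphi(2\ell+2)}\le e^{4\ell^2}.$$

The orthonormal Hermite polynomials are $H_k(t)=\mathbb E(t+iG_1)^k/\sqrt{k!}$, where $G_1\sim N(0,1)$. Hence for $k\ge1$,
$$|H_k(\xi)|\le(|\xi|+\sqrt k)^k/\sqrt{k!}\le(5\ell)^k.$$
The coefficient of $H_1$ in $r_y$ is $\mathbb E[\xi\mid y]=0$. For $v\ne v'$, Mehler's formula therefore gives
$$0\le\mathbb E_{D_0}(R_v-1)(R_{v'}-1)=\sum_{k\ge2}(v\cdot v')^k\,\mathbb E\big[\mathbb E[H_k(\xi)\mid y]^2\big]\le\sum_{k\ge2}(\tau/2)^k\le\tau^2/2 .$$

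Fix a query $\chi$, and suppose that $|\mathbb E_{D_v}\chi-\mathbb E_{D_0}\chi|>\tau$ for $L$ vectors $v$. Sum over them with the appropriate signs and apply Cauchy–Schwarz:
$$(L\tau)^2\le\mathbb E_{D_0}\Big(\sum_v\pm(R_v-1)\Big)^2\le Le^{4\ell^2}+L^2\tau^2/2 .$$
Thus $L\le2e^{4\ell^2}/\tau^2\le s^{2+J/2}$.

Let the oracle return the $D_0$-expectation whenever that is valid. Fix the learner's random bits and run it on $D_0$-expectations, obtaining $h$. Append the query $\mathbf 1_{\{h(x)\ne y\}}$. The fraction of $v\in\mathcal V$ for which some answer is invalid is at most $(s^{J/4}+1)s^{1-J/2}\le1/10$. For every other $v$, the learner outputs the same $h$, and
$$\mathrm{dist}(h,h^*)\ge\mathrm{err}_{D_v}(h)-\eta\ge\mathrm{err}_{D_0}(h)-\tau-\eta\ge p-\tau.$$
Averaging over the random bits gives a single $v$ as claimed. ∎

**Proof of Theorem 8.** Take $k=\lceil s^{1-\zeta/2}\rceil$ groups of $r=\lceil s^{1-\zeta/4}\rceil$ rows, so $n=kr\ge s^{2-3\zeta/4}$. Conjecture 4 applies to these parameters. We turn its matrix into $n$ labeled samples.

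*Step 1: Gaussian entries.* Let $\mu=1/\ln d$. Replace each 1 by a draw from $N(\mu,1)$. Replace each 0 by a draw from the density proportional to $(2\varphi(t)-\varphi(t-\mu))_+$, using rejection sampling.

The expression in parentheses is nonnegative for $t\le(\ln2)/\mu$. So a uniform bit becomes $N(0,1)$ up to total variation $e^{-\Omega(\ln^2d)}$. Up to total variation $o(1)$ overall, each group is now an $r\times d$ matrix
$$Y=G\quad\text{(null case)},\qquad Y=G+\mu\sqrt s\,e_{j^*}v^\top\quad\text{(planted case)}.$$
Here $G$ is standard Gaussian, $j^*$ is the chosen row, and $v$ is the normalized indicator of the chosen columns.

*Step 2: mixing the rows.* For each group, draw independent labels $y_1,\dots,y_r$ from the law of $y$. Given the labels, draw an $r\times r$ matrix $A$ with independent entries, where $A_{ij}$ has the law of $\xi$ given $y=y_i$.

By Lemma 5 these entries are centered and bounded by $2\ell+2$. Hence $\|A\|\le C\ell\sqrt r$ with probability at least $1-2e^{-r}$ [Ver18, Theorem 4.4.5]. Let $\beta=\sqrt{\kappa^2-1}/(\mu\sqrt s)$. With probability $1-o(1)$, we have $\beta\|A\|\le1$ in every group. Using a fresh standard Gaussian matrix $G'$, output the rows of
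$$\kappa^{-1}\big(\beta AY+(I-\beta^2AA^\top)^{1/2}G'\big)$$
with the labels $y_i$.

Given $A$, the matrix $\beta AG+(I-\beta^2AA^\top)^{1/2}G'$ is standard Gaussian. So, up to total variation $o(1)$, the outputs are i.i.d. in the null case, with $x$ independent of $y$. In the planted case the pairs $(A_{ij^*},y_i)$ are independent copies of $(\xi,y)$. Given $v$, the outputs are then i.i.d. with
$$x=\sqrt{1-\kappa^{-2}}\;\xi v+\kappa^{-1}N(0,I).$$
This marginal satisfies Assumption 1.

*Step 3: the target.* In the planted case $v\cdot x$ is a positive multiple of $\xi'=\xi+G_1/\sqrt{\kappa^2-1}$. The density of $\xi$ is at most 1, so the events $\{\xi'\ge a\}$ and $\{\xi\ge a\}$ differ with probability at most $\mathbb E|G_1|/\sqrt{\kappa^2-1}\le\nu/4$. Moving the threshold to restore bias $p$ costs at most another $\nu/4$. Since $\eta\le\nu/2$, Assumption 2 holds.

*Step 4: the test.* Run the learner, with its polynomial time limit, on $\lceil\ln s\rceil$ disjoint batches from the first half of the samples. Evaluate the outputs on the second half.

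In the planted case, with probability $1-o(1)$ some output has error at most $p/2+\nu\le0.94p$. In the null case every classifier has error at least $p$. Comparing the best empirical error with $0.97p$ distinguishes the cases with vanishing error, contradicting Conjecture 4. ∎

### A.2 Analysis of the centered Perceptron

**Proof of Proposition 14.** Write $\omega=\omega(w)$, and take the interval $I$ from Lemma 16. Let $B$ index the bands whose range lies in $I$. These miss mass at most $\nu$ of $I$, and the label noise changes $\sum_j\iota_j$ by at most $\nu$. Hence, for $C'$ large,
$$\iota(B)\ge\omega/24-2\nu\ge\omega/48.$$

The bands of $3B$ lie over $3I$. At each point of $3I$, both tails of $w\cdot x$ have mass at least $\omega/8$. Chebyshev's inequality then gives $3B\subseteq[-N,N]$. Lemma 17 gives $f\ge\frac\omega8\sup f\ge\omega/64$ on $3I$. Thus $m_j\ge b\omega/64\ge K'\nu b$ for $j\in3B$, and $\rho(B)\le8/\omega$.

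It remains to check the second condition of Definition 6.

- If $\omega>p/600$, its logarithm is $O(\ln\frac1\nu)$, while $\omega\ge C'\nu\ln(1/\nu)/600$.
- If $\omega\le p/600$, Lemma 16 gives $\rho(B)\le3$ and $m(B)\le48\omega$. The logarithm is then $O(\ln(\omega/\nu))$, while $\omega/\nu\ge C'$.

In both cases the condition holds for $C'$ large. ∎

The next two proofs share some notation. Fix $w$ with $\omega(w)>2\nu$, and put $z=u\cdot\Pi x$. Let $\bar z_j$ and $\sigma_j$ be the mean and standard deviation of $z$ given $X_j$.

On $X_j$, define $y^\circ=\mathrm{sign}(z+(u\cdot w)jb-a)$, which is a threshold function of $z$. Outside the bands let $y^\circ=h^*(x)$. This label differs from $h^*(x)$ only if $|u\cdot x-a|\le b$, which has probability at most $2\kappa b=\nu$. Define $\iota_j^\circ$ like $\iota_j$, with $y^\circ$ in place of $y$. Then
$$\Pr(y\ne y^\circ)\le2\nu,\qquad\sum_j|\iota_j-\iota_j^\circ|\le2\nu.\tag{A.1}$$

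We also have $\|\Pi u\|\ge b\nu$. Otherwise $\Pr(|z|>b)\le\nu^2$, so $\mathrm{sign}((u\cdot w)(w\cdot x)-a)$ would be within $2\nu$ of $h^*$, contradicting $\omega(w)>2\nu$. It follows that the density of $z$ given $X_j$ is at most $\kappa/(b\nu m_j)$. Lemma 17 then gives
$$\sigma_j\ge b^2m_j/4.\tag{A.2}$$

**Proof of Proposition 15.** Let $i\in B$ minimize $\sigma_i$, and write $\sigma=\sigma_i$ and $\rho=\rho(B)$. We first bound the tails of $z$ in every band of $B$ at scale $\sigma$.

Fix $j\in B$ and reflect it to $k=2i-j\in3B$. Let $z_k$ be the median of $z$ given $X_k$, and put $c_j=2\bar z_i-z_k$. For $t\ge0$, consider the convex sets
$$U=X_j\cap\{z\ge c_j+t\sigma\},\qquad V=X_k\cap\{z\ge z_k\}.$$
Their average $\frac12(U+V)$ lies in $X_i\cap\{z\ge\bar z_i+t\sigma/2\}$. By Lemma 17,
$$D_X(U)\cdot m_k/2\le\big(m_ie^{1-t/2}\big)^2 .$$
The lower tail is bounded in the same way. With $\Lambda=\ln(4e^2\rho^2)$, we obtain
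$$\Pr(|z-c_j|\ge t\sigma\mid X_j)\le e^{\Lambda-t}.$$
Integrating gives $|\bar z_j-c_j|\le\sigma(\Lambda+1)$. Therefore $W=\sum_{j\in B}|z-\bar z_j|\mathbf 1_{X_j}$ satisfies
$$\Pr\big(W>\sigma(2\Lambda+1+t)\big)\le m(B)e^{-t}.$$
Together with (A.1), this bounds the effect of the noise:
$$\mathbb E[W\mathbf 1_{\{y\ne y^\circ\}}]\le2\nu\sigma(2\Lambda+1)+\sigma\int_0^\infty\min\{2\nu,m(B)e^{-t}\}\,dt\le C\sigma\nu\ln\big(e\rho(1+m(B)/\nu)\big).$$

For the signal, note that $u\cdot g_j=\mathbb E[\mathbf 1_{\{y=1\}}(z-\bar z_j)\mathbf 1_{X_j}]$. With $y^\circ$ in place of $y$, Lemma 18(1) bounds this below by $\sigma_j\iota_j^\circ/4$. Hence
$$u\cdot\sum_{j\in B}g_j\ge\frac\sigma4\big(\iota(B)-2\nu\big)-C\sigma\nu\ln\big(e\rho(1+m(B)/\nu)\big)\ge\sigma\nu$$
when $K$ is a large enough constant. Finally, $m_i\ge\nu b$ and $\nu\ge2b$, so (A.2) gives $\sigma\nu\ge b^5$. ∎

### A.3 Analysis of the second-order learner

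**Proof of Theorem 10.** Define $M_j=\mathbb E[\psi_j\,\Pi xx^\top\Pi]$. Let $\eta_0$ be the constant of Lemma 18, and suppose $\omega(w)\ge(2/\eta_0+3)\nu$.

*Some band carries a signal.* We have $\sum_j\iota_j^\circ\ge\omega(w)-2\nu$. By (A.1), some $j$ satisfies
$$\iota_j^\circ\ge\eta_0^{-1}\Pr(x\in X_j,\ y\ne y^\circ)+\frac\nu{2N+1}.$$
Apply Lemma 18(2) conditionally on $X_j$. It gives
$$|\mathbb E\,\psi_j(z-\bar z_j)|\ge\sigma_j\iota_j^\circ/8\qquad\text{or}\qquad|\mathbb E\,\psi_j(z-\bar z_j)^2|\ge\sigma_j^2\iota_j^\circ.$$
Since $\mathbb E\psi_j=0$, these expectations equal $u\cdot g_j$ and $u^\top M_ju-2\bar z_j\,u\cdot g_j$. Also $|\bar z_j|\le m_j^{-1/2}$ and $m_j\ge\iota_j^\circ$. With (A.2), we conclude that
$$\max\{|u\cdot g_j|,\ |u^\top M_ju|\}\ge\lambda$$
for a number $\lambda=b^{O(1)}$ that depends only on $b$.

*The matrices have few large eigenvalues.* Let $x'=\Sigma^{-1/2}x$ and $M'=\mathbb E[\psi_jx'x'^\top]$. For an orthogonal projection $P$ of rank $k$, Lemma 17(4) gives
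$$|\mathrm{tr}\,PM'|=\big|\mathbb E\,\psi_j(\|Px'\|^2-k)\big|\le Ck^{5/6}.$$
So the $k$-th largest eigenvalue of each of $\pm M'$ is at most $Ck^{-1/6}$. The Schatten 8-norm of $M'$ is therefore at most an absolute constant $C_1$. The same holds for $M_j=\Pi\Sigma^{1/2}M'\Sigma^{1/2}\Pi$.

*A short list of updates.* Discard bands whose estimated mass is below $\nu/(4N+2)$. For each remaining band, estimate the entries of $g_j$ and $M_j$ within $\lambda/(4s)$. By convex programming, find $\tilde g_j$ and a symmetric $\tilde M_j$ within the same entrywise distance of the estimates, subject to
$$\tilde g_j\perp w,\qquad\|\tilde g_j\|\le1,\qquad\tilde M_jw=0,\qquad\|\tilde M_j\|_{S_8}\le C_1.$$
The true values are feasible. Since $\|u\|_1^2\le s$, some band has $|u\cdot\tilde g_j|\ge\lambda/2$ or $|u^\top\tilde M_ju|\ge\lambda/2$.

In an orthonormal eigenbasis of $\tilde M_j$, at most $(4C_1/\lambda)^8$ vectors $e$ have eigenvalue at least $\lambda/4$ in absolute value. They are orthogonal to $w$. If $|u^\top\tilde M_ju|\ge\lambda/2$, they satisfy $\sum_e(u\cdot e)^2\ge\lambda/(4C_1)$.

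List these eigenvectors and the vectors $\tilde g_j$, with both signs and over all remaining bands. The list has $b^{-O(1)}$ members. One of them has inner product at least $\gamma'$ with $u$, for a fixed $\gamma'=b^{O(1)}$.

*The search.* Start at any unit vector. Branch over all listed updates, using Lemma 19 with step size $\gamma'$, to depth $\lceil5/\gamma'^2\rceil$. The tree has $2^{\mathrm{poly}(1/b)}$ nodes, and some node has overlap $O(\nu)$. Select among grid thresholds on all nodes as in Theorem 9.

Clipping products of coordinates at $C\ln^2(s/b)$ gives the stated tolerance. One fresh batch per level and one for the selection, with a union bound over the nodes, give the sample size. ∎

## B The Structure of $\omega(w)$

Let $F$ be the distribution function of $w\cdot x$, and let $\phi=\min(f_+,f_-)$. For an interval $I$, let $3I$ be the concentric interval of triple length.

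**Lemma 16.** *Write $\omega=\omega(w)$.*

1. *Some classifier $\pm\mathrm{sign}(w\cdot x-t)$, possibly constant, is within $600\omega$ of $h^*$.*
2. *If $\omega>0$, there is an interval $I$ with $\int_I\phi\ge\omega/24$ such that $\min(F,1-F)\ge\omega/8$ on $3I$.*
3. *If $0<\omega\le p/600$, this interval can be chosen so that also $\int_If\le48\omega$ and $\sup_{3I}f\le3\inf_{3I}f$.*

*Proof.* Both classes are convex, so $f_+$, $f_-$ and $\phi$ are log-concave. If $\omega=0$, the supports of $f_\pm$ are intervals with disjoint interiors, and item 1 follows.

*Case $\omega>p/600$.* A constant classifier gives item 1. Let $[t_-,t_+]$ be the interquartile interval of the density $\phi/\omega$, and let $I$ be its middle third. Since $f\ge\phi$, we have $\min(F,1-F)\ge\omega/4$ on $3I=[t_-,t_+]$. By Lemma 17(3), $\phi\ge\frac14\sup\phi$ there. Also $(t_+-t_-)\sup\phi\ge\omega/2$. Hence $\int_I\phi\ge\omega/24$.

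*Case $0<\omega\le p/600$.* First, $f_\pm$ are continuous in the interior of the support of $f$. Indeed, $f$ is continuous there, so a jump in one would require an opposite jump in the other. A log-concave function can jump up only at the left end of its support and down only at the right end. This would force $\omega=0$.

Each of the sets $\{f_+>f_-\}$ and $\{f_->f_+\}$ has mass at least $p-\omega>p/2$. So both meet the interval $\{p/4\le F\le1-p/4\}$. That interval therefore contains a point $t_0$ with
$$f_+(t_0)=f_-(t_0)=f_0/2,\qquad f_0:=f(t_0).$$
By concavity of $f\circ F^{-1}$, we have $f_0/2\le f(t)\le3f_0/2$ whenever $|F(t)-F(t_0)|\le p/8$. This range contains all $t$ with $|t-t_0|\le p/(12f_0)$.

Put $L=4\omega/f_0$ and $I=[t_0-4L,t_0+4L]$. Since $12L\le p/(12f_0)$, the interval $3I$ lies in that range. This proves item 3 and the tail bound in item 2.

Because $\int\phi=Lf_0/4$, some $t_1\in(t_0,t_0+L]$ has $\phi(t_1)\le f_0/4$. So for some sign $\alpha$ we have $f_\alpha(t_1)\le f_\alpha(t_0)/2$. Log-concavity gives
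$$f_\alpha(t)\le\tfrac12f_0\,2^{-|t-t_0|/L}\qquad\text{for }t\ge t_0+L.$$
Likewise, some sign $\alpha'$ satisfies the same bound for $t\le t_0-L$. These bounds give $\int_{I^c}\phi\le f_0L/(16\ln2)<\omega/2$, which completes item 2.

They also give $\int_{t_0}^\infty f_\alpha\le2f_0L=8\omega$ and $\int_{-\infty}^{t_0}f_{\alpha'}\le8\omega$. Each class has mass at least $p>16\omega$, so $\alpha\ne\alpha'$. A threshold at $t_0$ is thus within $16\omega$ of $h^*$. ∎

## C Useful Lemmas

**Lemma 17 (Standard facts).**

1. *Log-concavity is preserved by linear images, convolution and restriction to convex sets. A log-concave measure $P$ satisfies $P(\frac12(U+V))^2\ge P(U)P(V)$ for convex $U$ and $V$ (Prékopa–Leindler).*
2. *[LV07] If $z\in\mathbb R$ is log-concave with density $f$ and standard deviation $\sigma$, then $\frac1{8\sigma}\le\sup f\le\frac1\sigma$, $\ \Pr(|z-\mathbb Ez|\ge t\sigma)\le e^{1-t}$, and $\mathbb Ez^2\le C(\mathbb E|z|)^2$.*
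3. *If $F$ is the distribution function of such a $z$, then $f\circ F^{-1}$ is concave on $(0,1)$. Consequently $f\ge\min(F,1-F)\sup f$.*
4. *[GM11] If $x\in\mathbb R^k$ is isotropic log-concave, then $\mathbb E(\|x\|-\sqrt k)^2\le Ck^{2/3}$. Consequently $\mathbb E\big|\|x\|^2-k\big|\le Ck^{5/6}$.*

Item 3 holds because the derivative of $f\circ F^{-1}$ is $(\ln f)'\circ F^{-1}$, which is nonincreasing.

**Lemma 18.** *Let $z$ be log-concave with mean 0 and variance 1. Let $E=\{z\ge t\}$ and $q=\min\{\Pr E,1-\Pr E\}$.*

1. *$\mathbb E[z\mathbf 1_E]\ge q/4$.*
2. *There is an absolute constant $\eta_0>0$ such that every event $Y$ with $\Pr(Y\triangle E)\le\eta_0q$ satisfies $|\mathrm{Cov}(\mathbf 1_Y,z)|\ge q/8$ or $|\mathrm{Cov}(\mathbf 1_Y,z^2)|\ge q$.*

*Proof.* We may assume $q>0$. Replacing $(z,E,Y)$ by $(-z,E^c,Y^c)$ if needed, assume $\Pr E=q$. The density of $z$ is at most 1, so its quantile function satisfies $Q(r)-Q(r')\ge r-r'$ for $r>r'$. Hence
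$$S:=\mathbb E[z\mathbf 1_E]=\int_{1-q}^1\int_0^{1-q}\big(Q(r)-Q(r')\big)\,dr'dr\ge\frac{q(1-q)}2\ge\frac q4.$$

For item 2, note that $t$ is at least the median of $z$, which is at least $-1$. So $\mathbb E[|z|\mathbf 1_E]\le S+2q\le9S$. Applying Lemma 17(2) conditionally on $E$ gives $\mathbb E[z^2\mathbf 1_E]\le CS^2/q$. By Cauchy–Schwarz,
$$\mathbb E[|z|\mathbf 1_{E\setminus Y}]\le\sqrt{C\eta_0}\,S\le S/4$$
for $\eta_0$ small.

Suppose $|\mathrm{Cov}(\mathbf 1_Y,z^2)|<q$. Then $\mathbb E[z^2\mathbf 1_Y]\le3q$, so $\mathbb E[|z|\mathbf 1_{Y\setminus E}]\le\sqrt{3\eta_0}\,q\le S/4$. It follows that $\mathbb E[z\mathbf 1_Y]\ge S/2\ge q/8$. ∎

**Lemma 19.** *Let $u$ and $w$ be unit vectors. Suppose $g\perp w$, $\|g\|\le1$ and $u\cdot g\ge\gamma>0$. Then $w'=(w+\gamma g)/\|w+\gamma g\|$ satisfies $u\cdot w'\ge u\cdot w+\gamma^2/2$.*

*Proof.* The norm $\|w+\gamma g\|$ lies in $[1,1+\gamma^2/2]$, and $u\cdot w'\le1$. Therefore
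$$u\cdot w+\gamma^2\le\|w+\gamma g\|\,(u\cdot w')\le u\cdot w'+\gamma^2/2.\qquad∎$$
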